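# No Best Norm for Lift-and-Project Cuts. A universality theorem for rounds of deepest cuts

Claude

*Autonomous unpublished manuscript*

A Lift-and-Project (L&P) cut is selected from a cone of valid inequalities by a normalization, for instance a norm bound on its coefficients. We show that no such norm is best when cuts are generated in rounds from the current relaxation. Take two compact convex normalization sets, with the origin in their interiors, whose projections on the continuous variables are not proportional. There is a mixed 0-1 program that the first solves in finitely many rounds, while the second never closes 1% of the integrality gap. For the $\ell_q$ norms, every effectively open set of exponents is exactly the set of successful exponents of some program. The numbers of variables and constraints are absolute constants. Consequently, success of a norm is undecidable, and a good exponent cannot be learned, uniformly over distributions, from sample programs.

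**Keywords:** Lift-and-Project, normalization, deepest cuts, cutting planes, convergence, universality.

**AMS Subject classification:** 90C11, 90C57, 90C25, 03D35

## 1. Introduction and Motivation

We are concerned with mixed 0-1 programs

$$\begin{cases}\max\ c^\top x\\ \quad x\in K^0\\ \quad x_j\in\{0,1\},\ j=1,\dots,p,\end{cases}\tag{1}$$

where $c$ is rational and $K^0\subset[0,1]^p\times\mathbb R^{n-p}$ is a rational polytope. The L&P method of Balas, Ceria and Cornuéjols [2] removes a fractional vertex by an inequality derived from the disjunction "$x_j=0$ or $x_j=1$". These inequalities form a cone, so a most violated one exists only after a *normalization* has been imposed.

Which normalization to use has been debated ever since. Rey and Sagastizábal [12] developed a duality theory for general convex normalization sets and pointed to the lack of a criterion for choosing among them. Following Boyd [6], they also discussed whether an angle measuring the roundness of the set predicts the speed of convergence. Later work explains how the normalization affects a single cut: its depth [7], its sparsity and rank [9], and whether it defines a facet [8].

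We compare normalizations by the outcome of the whole procedure. The finite convergence results in [2,16,12] concern a specialized scheme, which picks variables in a fixed order and hides some of the earlier cuts from the separation problem. Computational studies such as [3,9] proceed instead in *rounds*, separating from the current relaxation for many fractional variables at once. Rounds are observed to tail off [5], and examples in which disjunctive cutting planes fail to terminate are known for other classes of problems [14,11].

We study rounds in exact arithmetic, with no cut discarded or strengthened. The normalizations are those of [12, Section 4.1]: the coefficient vector of the cut lies in a compact convex set with the origin in its interior. For suitable fixed $p$ and $n$, we prove the following.

- *No normalization dominates another.* If the projections of two sets on the continuous variables are not proportional, each solves a program on which the other closes less than 1% of the gap. For finitely many sets satisfying a mild condition, any pattern of successes and failures occurs (Theorem 4.2 and Corollary 4.3).
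- *The dependence on the norm is arbitrary.* For every effectively open $\mathcal O\subseteq[0,1]$, some program is solved by the $\ell_q$ normalization exactly when $1/q\in\mathcal O$ (Theorem 4.4). For example, one program is solved for every $q\in[1,\infty]$ except $q=2$.
- *Neither computation nor sampling yields a general criterion* (Corollaries 5.1 and 5.2).

The closest result we know of is due to Turner, Koch, Serrano and Winkler [17]. They show that any finite grid of weights for a cut scoring rule can miss all the good weights, using a prescribed list of candidate cuts. Here every cut is an exact solution of the L&P separation problem, and the whole set of successful parameters is prescribed.

The paper is organized in six sections. The remainder of this one fixes the notation and the procedure. Section 2 constructs programs whose L&P cuts carry out a computation. Section 3 shows that this computation can test the normalization in use and decide whether the procedure stops. Section 4 applies this to particular normalization sets, Section 5 draws the consequences for choosing one, and Section 6 discusses the scope of the results.

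### 1.1. Notation and background from Convex Analysis

We identify vectors with linear forms, write $\mathbf 1$ for the vector of ones, and put $y(Z):=\sum_{i\in Z}y_i$. Inequalities between vectors are componentwise. The facts below are standard, see [13].

- A *normalization set* is a compact convex set $C$ with $0\in\operatorname{int}C$. Its support function is $\sigma_C$ and its gauge is $\gamma_C$.
- The *shadow* $\hat C$ of $C\subset\mathbb R^n$ is its projection on the last $n-p$ coordinates. Thus $\sigma_{\hat C}(\xi)=\sigma_C(0,\xi)$.
- For $\alpha\ne0$, let
$$D_C(\alpha):=\operatorname{Argmin}\{\sigma_C(d):\alpha^\top d=1\}=\partial\gamma_C(\alpha)/\gamma_C(\alpha).$$
Every $d\in D_C(\alpha)$ satisfies
$$\chi^\top d\le\gamma_C(\chi)/\gamma_C(\alpha)\quad\text{for all }\chi.\tag{2}$$
- These sets are *stable*. If $\sigma_{C_m}\to\sigma_C$ uniformly on bounded sets, $\alpha_m\to\alpha\neq0$ and $d_m\in D_{C_m}(\alpha_m)$, then $(d_m)$ is bounded and its cluster points lie in $D_C(\alpha)$.

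### 1.2. Generating cuts in rounds

For a nonempty closed convex set $P$ and a point $\bar x\notin P$, the cut generation problem is

$$\begin{cases}\max\limits_{\alpha,\beta}\ \alpha^\top\bar x-\beta\\ \quad \alpha^\top x\le\beta\ \text{ for all }x\in P\\ \quad\alpha\in C.\end{cases}\tag{3}$$

Its dual is a projection problem, as in [12, Section 4.1].

**Proposition 1.1.** The value of (3) is attained and equals $\min_{x\in P}\sigma_C(\bar x-x)$. If $(\alpha,\beta)$ is a positive multiple of any solution of (3), and $\hat x$ is any minimizer, then

$$\alpha^\top\hat x=\beta\qquad\text{and}\qquad\hat x=\bar x-(\alpha^\top\bar x-\beta)\,d\ \text{ for some }d\in D_C(\alpha).$$

*Proof.* The first assertion is the minimax theorem. For a solution of (3), equality must therefore hold throughout
$$\alpha^\top\bar x-\beta\le\alpha^\top(\bar x-\hat x)\le\sigma_C(\bar x-\hat x).$$
Since $\sigma_C(d)\ge\alpha^\top d$ for all $d$, both relations follow. They are invariant under positive scaling of $(\alpha,\beta)$. □

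We call $\hat x$ a *nearest point*. For a binary variable $x_j$, let
$$P_j(K):=\operatorname{conv}\big((K\cap\{x_j=0\})\cup(K\cap\{x_j=1\})\big).$$

**L&P procedure in rounds**

*Initialization.* Set $k=0$.

*LP resolution.* Find a vertex $x^k$ of $K^k$ maximizing $c^\top x$. Stop if it is feasible for (1).

*Cut generation.* For each $j\le p$ with $0<x^k_j<1$, find a solution of (3) with $\bar x=x^k$ and $P=P_j(K^k)$.

*Update.* Add these cuts to $K^k$ to obtain $K^{k+1}$, increase $k$, and return to LP resolution. □

Ties may be broken arbitrarily. We say that $C$ **solves** (1) if every run stops. We say that $C$ **stalls** on (1) if every run is infinite and, at all times, has closed less than 1% of the gap between the initial LP value and the optimal value.

## 2. A family of mixed 0-1 programs

A small example shows the mechanism. Maximize $\tau$ subject to

$$y_1+y_2+y_3=1,\qquad 0\le r\tau\le y_i,\qquad x_i=1-\tfrac32y_i\in\{0,1\}\quad(i=1,2,3).$$

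The LP solution has $x_i=1/2$ for all $i$. If $x_i=1$, then $y_i=\tau=0$. If $x_i=0$, then $y_i=2/3$ and $r\tau\le1/6$. Hence $4r\tau\le y_i$ is an L&P cut, and these three cuts reproduce the system with $4r$ in place of $r$.

We shall give each $y_i$ its own coefficient $r_i$, and let the rounds update these coefficients by a recurrence that can simulate any algorithm.

### 2.1. Max-linear recurrences

The next lemma combines known ideas: counter machines [10], their simulation by piecewise linear maps (compare [15]), and the removal of subtraction by offsets (compare [1]).

**Lemma 2.1.** There exist a finite set $V_1$, elements $o_0,o_1,o_2\in V_1$, and a finite list of pairs $(i,\theta)$ with the following properties. Every $i\in V_1$ occurs in some pair. In a pair $(i,\theta)$, $\theta$ is a linear form on $\mathbb R^{V_1}$, with nonnegative rational coefficients, that does not involve coordinate $i$. Put

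$$v_i^{k+1}:=\max\{\theta(v^k):(i,\theta)\text{ in the list}\},\qquad a^k:=(v^k_{o_1}-v^k_{o_0},\ v^k_{o_2}-v^k_{o_0}).\tag{4}$$

From any Turing machine that prints a finite or infinite sequence $a(1),a(2),\dots$ of dyadic points of $(-1,1)^2$, one can compute a rational $v^0\ge0$ such that

(i) each $a^k$ is either $(1,1)$ or $a(m)$ for some $m\le k$;

(ii) each printed $a(m)$ equals $a^k$ for some $k\ge m$.

*Proof.* Equip a universal counter machine with two accumulators $A_1,A_2\in[-1,1]$, the instructions $A_j\leftarrow0$ and $A_j\leftarrow(A_j\pm1)/2$, and an output state. These instructions can load any dyadic number in $(-1,1)$. One fixed machine of this kind, given the code of a Turing machine in a counter, loads the printed points in turn and visits the output state once for each.

Encode a configuration by a vector containing the constant $1$, the 0-1 indicators of the states, the counters, the accumulators and two output entries. The output entries start at $1$. They are updated to $1-e+eA_j$, where $e$ indicates the output state. The zero test of a counter $t$ is $\max(1-t,0)$, and
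$$eu=\max(u+2e-1,0)-e\qquad\text{for }e\in\{0,1\},\ |u|\le1.$$
So one step of the machine is a composition of $H\ge2$ maps in which each coordinate is the maximum of two rational linear forms.

Take one layer of variables for the argument of each map, arrange the layers in a cycle, and update them simultaneously. Initialize each layer with its value during the first step of the machine. At time $k$, the first layer then holds the configuration after $\lceil k/H\rceil$ steps.

Now write each variable as a difference of two nonnegative ones. A linear form becomes a difference $P-Q$ of forms with nonnegative coefficients, and
$$\max(P-Q,\,P'-Q')=\max(P+Q',\,P'+Q)-(Q+Q').$$
This gives a recurrence of type (4), in which no variable occurs in its own update.

Finally, let $u_j^+-u_j^-$, $j=1,2$, represent the output entries of the first layer. Add variables $o_0,o_1,o_2$ with initial values $0,1,1$ and updates $u_1^-+u_2^-$, $\ u_1^++u_2^-$ and $u_1^-+u_2^+$. Properties (i) and (ii) follow. □

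### 2.2. The polytopes $K(r)$

Let $V$ be the disjoint union of $\{1,2,3,4\}$, $V_1$ and an auxiliary set $V_2$, and let $N:=|V|$. For each $i\notin V_1$, append the pair $(i,0)$ to the list and put $v_i^k:=0$. Then (4) holds on all of $V$.

We introduce one *gate* for each pair. The gates of $(1,0)$ and $(2,0)$ are called gates $1$ and $2$. There is one further gate, called gate $0$ or the *probe*.

The number of gates is $|V_2|$ plus a constant. Take $|V_2|\ge5$ large enough to give the gates distinct two-element sets $\pi_g\subset V_2$. We require $i\in\pi_g$ when $g$ is the gate of $(i,0)$ with $i\in V_2$; the edges of a cycle through $V_2$ serve for these gates. Define

$$Z_g:=\begin{cases}(V_1\cup V_2)\setminus\pi_0&\text{if }g=0,\\ \{3,4\}\cup\big((V_1\cup V_2)\setminus\pi_g\big)&\text{if }g=1,2,\\ (V_1\cup V_2)\setminus(\pi_g\cup\{i\})&\text{if $g$ is the gate of any other pair }(i,\theta).\end{cases}$$

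Then

$$Z_g\cap Z_{g'}\ne\emptyset\quad\text{and}\quad Z_g\setminus Z_{g'}\neq\emptyset\qquad\text{for }g\ne g'.\tag{5}$$

For each gate choose $c_g\in Z_g\cap V_2$. Choose also $f_g\in Z_g\cap V_2$ different from $c_g$, except that $f_1=f_2:=3$.

We work with variables $z=(y,\tau)\in\mathbb R^V\times\mathbb R$. With $\eta:=1/(4N)$, the binary variables are the linear forms

$$w:=y(V),\qquad x_g:=\frac{y(Z_g)-\eta w}{1-\eta}.$$

Note that $w-x_g=y(V\setminus Z_g)/(1-\eta)$.

Let $W\geq 1$ bound all the numbers $\theta(\mathbf 1)$, and let $\Lambda\ge2W$ be an integer, to be fixed in Proposition 2.2. Each gate has *rules*, which are pairs $(\ell,h)$ of linear forms in $y$. The gate of $(i,\theta)$ has the single rule
$$\ell=y_i,\qquad h=\theta(y)+(2\Lambda-\theta(\mathbf 1))\,y_{c_g}.$$
The probe has three rules $(\ell_j,h_j)$, $j=0,1,2$:
$$\ell_0=\tfrac12(y_1+y_2)+y_3-y_4,\qquad\ell_1=y_1,\qquad\ell_2=y_2,\qquad h_j=y_{o_j}+(\Lambda-1)y_{c_0}.$$
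In every rule of $g$, the form $\ell$ is supported outside $Z_g$ and $\ell(\mathbf 1)=1$. The form $h$ has nonnegative coefficients and is supported in $Z_g\setminus\{f_g\}$.

Put $\delta:=\eta/N$ and $\kappa:=24\Lambda$. For a positive vector $r\in\mathbb R^V$, let $K(r)$ be defined by $w\le1$ and the homogeneous system

$$\begin{aligned}&0\le r_i\tau\le y_i&&\text{for all }i\in V,&&\text{(6a)}\\ &x_g\ge0,\qquad h(y)\le\ell(y)+\kappa x_g&&\text{for all gates $g$ and rules $(\ell,h)$ of }g,&&\text{(6b)}\\ &y_3-y_4+\delta w\le\kappa(w-x_g)&&\text{for }g=1,2,&&\text{(6c)}\\ &x_1+x_2\ge\delta w.&&&&\text{(6d)}\end{aligned}$$

This is a polytope on which $0\le x_g\le w\le1$. Our programs are

$$\max\{w+\tau:\ z\in K(r),\ w\in\{0,1\},\ x_g\in\{0,1\}\text{ for all }g\}.\tag{7}$$

To put (7) in the form (1), choose an invertible rational matrix $U$ of order $N+1$ and embed it by
$$Tz:=\big((x_g)_g,\ w,\ Uz\big)\in\mathbb R^p\times\mathbb R^{n-p}.$$
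Here $p$ is the number of gates plus one, and $n:=p+N+1$. **These values of $p$ and $n$ are fixed from now on.** Only $r$ and $U$ will vary. The procedure in $\mathbb R^n$ with normalization $C$ is the same as the procedure in $z$-space with normalization $T^\top C$.

### 2.3. The relaxations $P_g(K(r))$

Near the point $y=\mathbf 1/N$, the relaxation of gate $g$ is described by the cone
$$H_g(r):=\{z:\ \tau\le\ell(y)/h(r)\ \text{ for all rules }(\ell,h)\text{ of }g\}.$$

**Proposition 2.2.** One can fix $\Lambda$ and $\varepsilon_0>0$ so that the following holds for every gate $g$, whenever $\max_ir_i\le(1+\varepsilon_0)\min_ir_i$.

(i) $P_g(K(r))\subseteq H_g(r)$.

(ii) Every $z\in H_g(r)$ with $\tau\ge0$, $w\le1$ and $\|Ny-\mathbf 1\|_\infty\le\varepsilon_0$ belongs to $P_g(K(r))$ and has $0<x_g<1$.

*Proof.* (i) If $x_g=0$, then $h(r)\tau\le h(y)\le\ell(y)$. If $x_g=1$, then $y$ vanishes outside $Z_g$, so $\tau=0=\ell(y)$.

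(ii) Write $Z=Z_g$ and $f=f_g$. For small $\varepsilon_0$, membership in $H_g(r)$ gives $Nr_i\tau\le2/\Lambda$ for all $i$. Split $z=(y^0,\tau)+(y^1,0)$, where
$$y_i^0:=y_i\quad(i\notin Z),\qquad y^0_i:=r_i\tau\quad(i\in Z\setminus\{f\}),$$
and $y_f^0$ is determined by $x_g(y^0)=0$. Since $y^1$ is supported in $Z$, we have $x_g(y^1)=w(y^1)$. Up to errors $O(1/\Lambda+\varepsilon_0)$, with constants depending only on $N$,

$$Ny^0\approx\mathbf 1_{V\setminus Z}+\mu\mathbf 1_{\{f\}},\qquad Ny^1\approx\mathbf 1_Z-\mu\mathbf 1_{\{f\}},\qquad\mu:=\frac{\eta\,|V\setminus Z|}{1-\eta}\in[2\eta,\tfrac14].$$

By (5), each of the two limiting vectors has mass at least $3/4$ on $Z_{g'}$ for every $g'\neq g$. The second has mass at least $3/4$ outside $Z_{g'}$. The first has mass $1$ at node $1$, which lies in no $Z_{g'}$. Hence, for large $\Lambda$ and small $\varepsilon_0$, both summands satisfy (6a) and $Ny_i^s\le2$, and:

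- $Nx_{g'}(y^s)\ge1/4$, unless $(g',s)=(g,0)$;
- $N(w-x_{g'})(y^s)\ge1/4$, unless $(g',s)=(g,1)$.

The first bound gives (6d) for both summands. Since $N(h-\ell)(y^s)\le4\Lambda+2\le\kappa/4$, it also gives (6b), except for gate $g$ at $y^0$. In that case $x_g=0$ and $h(y^0)=h(r)\tau\le\ell(y)=\ell(y^0)$, as required.

The second bound gives (6c), except for the row of $g$ at $y^1$ when $g\in\{1,2\}$. In that case $f=3$, and $N(y^1_3-y^1_4+\delta w(y^1))$ is at most $-\mu+\eta\le-\eta$ up to the error term. So it is negative.

Both summands therefore satisfy (6). Let $t:=w(y^1)=x_g(z)\in(0,1)$. Then $z$ is a convex combination of $(y^0,\tau)/(1-t)$ and $(y^1,0)/t$. These points lie in $K(r)$ and have $x_g=0$ and $x_g=1$, respectively. □

We shall also use the following consequence of (6a) and (6c):

$$z\in K(r)\ \text{ and }\ (x_1=1\text{ or }x_2=1)\quad\Longrightarrow\quad\tau=\ell_1(y)=\ell_2(y)=0,\quad\ell_0(y)\le-\delta.\tag{8}$$

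**Corollary 2.3.** Let $r$ be as in Proposition 2.2. The only feasible point of (7) is $0$. The only solution of its linear relaxation is $\bar z=(r,1)/r(V)$, where $w=1$ and every $x_g$ is fractional.

*Proof.* A feasible point lies in $H_0(r)$, so $\ell_0(y)\ge0$. By (8), $x_1=x_2=0$. Then (6d) gives $w=0$, and so $z=0$.

By Proposition 2.2(ii), the point $(r/r(V),0)$ lies in $K(r)$ and has every $x_g$ fractional. Only (6a) involves $\tau$, so $\bar z\in K(r)$. Finally, (6a) gives $r(V)\tau\le w\le1$, with both equalities only at $\bar z$. □

## 3. On the convergence of L&P rounds

Define the forms $\psi_j:=\ell_0-\ell_j$, that is,
$$\psi_1=\tfrac12(y_2-y_1)+y_3-y_4,\qquad\psi_2=\tfrac12(y_1-y_2)+y_3-y_4,$$
and let $\psi:=(\psi_1,\psi_2)$. Our cuts will be almost parallel to the form $\tau$. What the probe detects is the value of $\psi$ on the direction along which the normalization projects onto such a cut.

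**Assumption 3.1.** A matrix $U$ and a family $\mathcal C$ of normalization sets in $\mathbb R^n$ are given. Each $C\in\mathcal C$ has a nonempty compact *signature* $J_C\subseteq[-\frac12,\frac12]^2$. There is a constant $L$ such that
$$\|d\|\le L,\qquad w(d)>0,\qquad\operatorname{dist}(\psi(d),J_C)\le L\,\|\alpha-\tau\|^{1/2}$$
for all $C\in\mathcal C$, all forms $\alpha$ with $\|\alpha-\tau\|\le1/L$, and all $d\in D_{T^\top C}(\alpha)$. □

For $a\in\mathbb R^2$, let $Q(a):=\{s\in\mathbb R^2:s>a\}$ be the open quadrant with corner $a$.

**Theorem 3.2.** Let Assumption 3.1 hold. From any Turing machine enumerating a set $\mathcal A\subseteq\mathbb Q^2$, one can compute a rational $r^0$ such that program (7) with $r=r^0$ has the following properties for every $C\in\mathcal C$.

(i) If $J_C\subset Q(a)$ for some $a\in\mathcal A$, then $C$ solves the program.

(ii) If $J_C\cap Q(a)=\emptyset$ for all $a\in\mathcal A$, then $C$ stalls on it.

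**Remark 3.3.** The idea of the proof is as follows. An ordinary gate has one facet near the LP vertex, so all normalizations produce the same cut. These cuts run the recurrence (4). The probe has three facets, and the recurrence moves them so that one is selected when the signature lies in $Q(a^k)$. The other two facets are redundant after the round. Any positive weight on the first, however small, triggers termination. This makes the argument insensitive to ties.

*Proof of Theorem 3.2.* Discard the corners having a coordinate above $1/2$, and raise all coordinates below $-3/4$ to $-3/4$. This affects neither hypothesis. List the remaining corners so that each appears infinitely often. If $a$ is the $m$-th entry, print a dyadic point $a(m)$ with

$$a+2^{-m-2}\mathbf 1\le a(m)\le a+2^{-m-1}\mathbf 1.\tag{9}$$

Let $v^k$ and $a^k$ be given by Lemma 2.1. For a large integer $B$, put
$$b_k:=B(2\Lambda)^k,\qquad r^k:=b_k\mathbf 1+(\Lambda-1)v^k,\qquad\zeta_k:=(1+\|v^k\|_\infty)/b_k.$$
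Since $\Lambda\ge2W$, we have $\zeta_k\le4^{-k}\zeta_0$. Moreover, $r^k=b_k(\mathbf 1+O(\zeta_k))$.

Here and below, the constants in $O(\cdot)$ depend only on $L$ and on the fixed data of Section 2. We need $\zeta_0$ to be below a threshold depending on the same data, so a suitable $B\ge100$ is computable from $v^0$.

By (4) and the definition of the rules,

$$r_i^{k+1}=\max\{h(r^k):(y_i,h)\text{ is the rule of a gate }g\ne0\}>r_i^k.\tag{10}$$

For the probe, put $\rho_j:=h_j(r^k)$ and $F_j:=\tau-\ell_j/\rho_j$. Then

$$\rho_j=\Lambda b_k(1+O(\zeta_k))\quad(j=0,1,2),\qquad\rho_j-\rho_0=(\Lambda-1)a^k_j\quad(j=1,2).\tag{11}$$

We establish three claims.

**Claim 1.** *Suppose $K^k=K(r^k)$. The cut of a gate $g\neq0$ with rule $(\ell,h)$ is $h(r^k)\tau\le\ell(y)$. The cut of the probe is $\sum_j\lambda_jF_j\le0$ for some nonzero $\lambda\ge0$. If $\lambda_0=0$, then $K^{k+1}=K(r^{k+1})$.*

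By Corollary 2.3, the LP solution is $\bar z=(r^k,1)\bar\tau$ with $\bar\tau=1/r^k(V)$. One cut is generated for each gate, and none for $w$.

Fix a gate $g$, and apply Proposition 1.1 first to the cone $H_g(r^k)$, which does not contain $\bar z$. After scaling, an optimal cut reads $\alpha(z)\le0$, where $\alpha$ is a convex combination of the forms $\tau-\ell/h(r^k)$. In particular, $\|\alpha-\tau\|=O(\zeta_k)$. A nearest point has the form

$$\hat z=(\hat y,\hat\tau)=\bar z-\epsilon d,\qquad\epsilon=\alpha(\bar z)\in(0,\bar\tau),\qquad d\in D_{T^\top C}(\alpha).\tag{12}$$

Assumption 3.1 gives $w(\hat z)<1$ and $N\hat y=\mathbf 1+O(\zeta_k)$. Since $\alpha(\hat z)=0$ and each $\ell(\hat y)$ is positive, $\hat\tau>0$.

By Proposition 2.2, $P_g(K^k)$ is contained in $H_g(r^k)$ and coincides with it near $\hat z$. So $\hat z$ is also a nearest point of $P_g(K^k)$, and every optimal cut for $P_g(K^k)$ is tight at $\hat z$. Such a cut is a nonnegative combination of the inequalities of $H_g(r^k)$ that are active at $\hat z$. This proves the first two assertions.

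By (10), the cuts of the gates $g\ne0$ turn $K(r^k)$ into $K(r^{k+1})$. For $j=1,2$ we have $\rho_j\le2\Lambda b_k=r_j^{k+1}$, so $F_j\le0$ is redundant for $K(r^{k+1})$. This proves the last assertion.

**Claim 2.** *In the setting of Claim 1, there is $s\in J_C$ such that*
$$\lambda_0>0\ \Longrightarrow\ s>a^k-2^{-k-2}\mathbf 1,\qquad\qquad\lambda_j>0\ \Longrightarrow\ s_j<a_j^k+2^{-k-2}\quad(j=1,2).$$

Consider (12) for the probe. The first four coordinates of $r^k$ equal $b_k$, so $\ell_0,\ell_1,\ell_2$ all take the value $b_k\bar\tau$ at $\bar z$. With (11), this gives
$$\epsilon\rho_0=(\Lambda-1)b_k\bar\tau\,(1+O(\zeta_k)),\qquad\ell_0(\hat y)=b_k\bar\tau\,(1+O(\zeta_k)).$$
Therefore, for $j=1,2$,

$$\begin{aligned}\rho_0\rho_j\,(F_0-F_j)(\hat z)&=\epsilon\rho_0\,\psi_j(d)-\ell_0(\hat y)(\rho_j-\rho_0)\\&=(\Lambda-1)b_k\bar\tau\,\big(\psi_j(d)-a_j^k+O(\zeta_k)\big).\end{aligned}$$

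Let $s\in J_C$ be closest to $\psi(d)$. By Assumption 3.1, the last bracket differs from $s_j-a_j^k$ by $O(\zeta_k^{1/2})$. This is less than $2^{-k-2}$ when $\zeta_0$ is small.

If $\lambda_0>0$, then $F_0$ is active at $\hat z$, and the bracket is nonnegative for both $j$. If $\lambda_j>0$, then $F_j$ is active, and the corresponding bracket is nonpositive. The claim follows.

**Claim 3.** *If $K^k=K(r^k)$ and $\lambda_0>0$, the run stops after finitely many further rounds.*

By (8), the probe's cut removes every point with $x_1=1$ or $x_2=1$. Thus $x_g\le0$ is valid for $P_g(K^l)$ for $g=1,2$ and all $l>k$.

Suppose that the run is infinite, with iterates $z^l$. Write $\sigma$ and $\gamma$ for the support function and the gauge of $T^\top C$. Let $g\in\{1,2\}$ and $l>k$. If $x_g(z^l)>0$, then $x_g$ is fractional at $z^l$, and its cut has violation at least $x_g(z^l)/\gamma(x_g)$. Later iterates satisfy this cut, so
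$$\sigma(z^l-z^{l'})\ge x_g(z^l)/\gamma(x_g)\qquad\text{for all }l'>l.$$
The iterates are bounded, hence $x_g(z^l)\to0$. By (6d) and (6a), $z^l\to0$.

The LP value is thus eventually below $1$. From then on, $K^l$ has no point with $w=1$, so the disjunctive relaxation for $w$ is $\{0\}$. Since $z^l\ne0$, the variable $w$ is fractional. Its cut is $\alpha^l(z)\le0$, with $\alpha^l\in T^\top C$ and $\alpha^l(z^l)=\sigma(z^l)$.

We conclude with a form of the angle argument in [6,16,12]. The bounded vectors $u^l:=z^l/\sigma(z^l)$ satisfy
$$\sigma(u^l-u^{l'})\ge\alpha^l(u^l-u^{l'})\ge1\qquad\text{for all }l'>l.$$
This is impossible for an infinite sequence, and Claim 3 follows.

We now prove (ii). Suppose $K^k=K(r^k)$ and $\lambda_0>0$, and take $s$ from Claim 2. Since $s\le\frac12\mathbf 1$, we cannot have $a^k=(1,1)$. So $a^k=a(m)$ with $m\le k$, and (9) puts $s$ in one of the quadrants. This contradicts the hypothesis. By Claim 1 and induction, $K^k=K(r^k)$ for all $k$. All LP values then lie in $(1,1.01]$, while the optimal value is $0$. Hence $C$ stalls.

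For (i), suppose that some run is infinite. By Claims 1 and 3, $K^k=K(r^k)$ and $\lambda_0=0$ in every round. The compact set $J_C$ lies in an open quadrant whose corner is listed infinitely often. By (9) and Lemma 2.1(ii), there is a round $k$ in which $s>a^k+2^{-k-2}\mathbf 1$ for all $s\in J_C$. Claim 2 then gives $\lambda_1=\lambda_2=0$, contradicting $\lambda\ne0$. □

**Remark 3.4.** The proof of (ii) treats each cut separately. The procedure still stalls if the normalization changes from cut to cut, provided that each set used belongs to $\mathcal C$ and satisfies the hypothesis of (ii).

## 4. Normalization sets

It remains to choose $U$ so that different normalizations have incomparable signatures. We do this first for arbitrary sets, and then for all the $\ell_q$ balls at once.

### 4.1. Arbitrary convex sets

Call normalization sets $C_1,\dots,C_m\subset\mathbb R^n$ *distinguishable* if, at some $\phi\in\mathbb R^{n-p}\setminus\{0\}$, the functions $\log\gamma_{\hat C_i}$ are differentiable and have pairwise distinct gradients.

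**Proposition 4.1.** The sets are distinguishable in each of the following cases.

(i) $m=1$, or $m=2$ and $\hat C_1$ is not a positive multiple of $\hat C_2$.

(ii) The gauges $\gamma_{\hat C_i}$ are real analytic and pairwise nonproportional on a common nonempty connected open subset of $\mathbb R^{n-p}\setminus\{0\}$.

*Proof.* The functions $\log\gamma_{\hat C_i}$ are locally Lipschitz on the connected set $\mathbb R^{n-p}\setminus\{0\}$, and hence differentiable almost everywhere. If two of their gradients agree almost everywhere, the two functions differ by a constant, so the shadows are proportional. This proves (i). In case (ii), each difference of gradients is a nonzero analytic map, so it vanishes only on a null set. □

Case (ii) covers, for example, centered ellipsoids with pairwise nonproportional shadows.

**Theorem 4.2.** Let $C_1,\dots,C_m\subset\mathbb R^n$ be distinguishable, and let $I\subseteq\{1,\dots,m\}$. There is a program (1) that $C_i$ solves for every $i\in I$, and on which $C_i$ stalls for every $i\notin I$.

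*Proof.* By hypothesis, $D_{\hat C_i}(\phi)=\{d_i\}$, where the $d_i$ are distinct and $\phi^\top d_i=1$. Choose $\chi$ so that the numbers $s_i:=\chi^\top d_i$ are distinct and lie in $(-\frac14,\frac14)$. Choose $\varepsilon\in(0,\frac14)$ with $|s_i-s_{i'}|>4\varepsilon$ for $i\ne i'$. Let
$$J_{C_i}:=(-s_i,s_i)+[-\varepsilon,\varepsilon]^2.$$

The forms $\tau,w,\psi_1,\psi_2$ are linearly independent, and independent rational quadruples of vectors are dense. So there is an invertible rational $U_0$ such that, in the variable $\xi=U_0z$, these forms have coefficient vectors as close as we wish to $\phi,\phi,-\chi,\chi$. By stability, we can ensure that every minimizer $d$ of $\sigma_{\hat C_i}(U_0d)$ on $\{\tau(d)=1\}$ satisfies

$$w(d)>0\qquad\text{and}\qquad\psi(d)\in\operatorname{int}J_{C_i}.\tag{13}$$

Now take $U=MU_0$. As $M\to\infty$, the function $\sigma_{C_i}(Td)/M$ tends to $\sigma_{\hat C_i}(U_0d)$, uniformly on bounded sets. Apply stability again. For a large integer $M$ and all $\alpha$ near $\tau$, the elements of $D_{T^\top C_i}(\alpha)$ are uniformly bounded and satisfy (13). Thus Assumption 3.1 holds.

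For each $i$, pick a rational corner $a_i$ between $(-s_i,s_i)-3\varepsilon\mathbf 1$ and $(-s_i,s_i)-2\varepsilon\mathbf 1$. The quadrant $Q(a_i)$ contains $J_{C_i}$ and misses all the other signatures. Apply Theorem 3.2 with $\mathcal A=\{a_i:i\in I\}$. □

Together with Proposition 4.1(i), this gives the following.

**Corollary 4.3.** Every normalization set in $\mathbb R^n$ stalls on some program. If $C,C'\subset\mathbb R^n$ have nonproportional shadows, there is a program that $C$ solves and on which $C'$ stalls. □

### 4.2. The $\ell_q$ balls

Let $B_q:=\{\alpha\in\mathbb R^n:\|\alpha\|_q\le1\}$ for $q\in[1,\infty]$. A set $\mathcal O\subseteq[0,1]$ is *effectively open* if it is the intersection of $[0,1]$ with a union of rational open intervals enumerated by a Turing machine.

**Theorem 4.4.** From a machine describing an effectively open set $\mathcal O\subseteq[0,1]$, one can compute a program (1) such that, for every $q\in[1,\infty]$,
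$$1/q\in\mathcal O\ \Longrightarrow\ B_q\text{ solves the program},\qquad\qquad 1/q\notin\mathcal O\ \Longrightarrow\ B_q\text{ stalls on it}.$$

*Proof.* No $Z_g$ contains $1$ or $2$, and each contains both or neither of $3$ and $4$. So the binary variables depend only on
$$y':=\big(y_1+y_2,\ y_3+y_4,\ (y_i)_{i\in V_1\cup V_2}\big).$$
Define the invertible map $Uz:=(y',\xi_1,\xi_2,\xi_3)$ by
$$\xi_1=-\psi_1,\qquad\xi_2=\psi_2,\qquad\tau=2n^2w+\xi_1+\xi_2+\xi_3.$$

Let $\gamma_q$ be the gauge of $T^\top B_q$. It is the least $\ell_q$ norm of a vector of $\mathbb R^n$ representing a given form. Put $A_q:=2n^2\gamma_q(w)$. The coordinates $\xi_i$ vary independently of the other coordinates of $Tz$, so

$$\gamma_q\big(2n^2t_0\,w+t_1\xi_1+t_2\xi_2+t_3\xi_3\big)=\|(A_qt_0,t_1,t_2,t_3)\|_q.\tag{14}$$

A point with $y'\ge0$, $w=1$ and $\xi=0$ has $\|Tz\|_\infty\le1$. Hence $\gamma_q(w)\ge1/n$ and $A_q\ge2n\ge4$. Define
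$$s(q):=\frac1{A_q^q+3}\quad(q<\infty),\qquad s(\infty):=0,\qquad J_{B_q}:=\{(-s(q),s(q))\}.$$

We verify Assumption 3.1. The gauges $\gamma_q$ are equivalent uniformly in $q$, so the constants below do not depend on $q$. Let $e:=\|\alpha-\tau\|$ be small, and let $d\in D_{T^\top B_q}(\alpha)$. By (2), $d$ is bounded. Since $\tau(d)=1+O(e)$, (2) also gives

$$\chi(d)\le\frac{\gamma_q(\tau+\chi)}{\gamma_q(\tau)}-1+O(e)\tag{15}$$

for forms $\chi$ in any fixed bounded set. With $\chi=-2n^2w$, the right side is at most $\frac34-1+O(e)$, by (14). So $w(d)>0$.

Next let $\chi=t\xi_i$, with $i\in\{1,2\}$ and $|t|\le\frac12$. For finite $q$, the second derivative of $t\mapsto\|(A_q,1+t,1,1)\|_q$ lies between $0$ and
$$(q-1)(1+t)^{q-2}A_q^{1-q}\le2(q-1)(3/8)^{q-1},$$
which is bounded in $q$. For $q=\infty$, the function is constant. Hence (15) becomes
$$t\,\xi_i(d)\le t\,s(q)+O(t^2+e).$$
Taking $t=\pm\sqrt e$, or letting $t\to0$ from both sides if $e=0$, yields $\xi_i(d)=s(q)+O(\sqrt e)$. Thus Assumption 3.1 holds.

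For $q<q'$, comparison of norms gives $n^{1/q'-1/q}A_q\le A_{q'}\le A_q$. Consequently, for finite $q'$,
$$A_{q'}^{q'}\ge A_q^q\,(A_q/n)^{q'-q}>A_q^q.$$
Also $s(q)\le4^{-q}$. So $s$ is a continuous, strictly increasing function of $1/q\in[0,1]$. It is computable to any precision at rational arguments, because $\gamma_q(w)$ is the minimum of a norm over a rational affine space.

We can therefore enumerate rational pairs $(u,u')$ such that $1/q\in\mathcal O$ if and only if $u<s(q)<u'$ for one of them. This condition says that $J_{B_q}\subset Q((-u',u))$. Theorem 3.2, applied to the corners $(-u',u)$, completes the proof. □

**Example 4.5.** With $\mathcal O=[0,1]\setminus\{\frac12\}$, the Euclidean normalization stalls and every other $\ell_q$ normalization succeeds. With a short interval around $\frac12$, only exponents close to $2$ succeed. Finally, enumerate the rationals of $[0,1]$ and cover the $m$-th by an interval of length $2^{-m}/100$. The resulting program is solved for every rational $q$. Yet it stalls with probability at least $0.99$ when $1/q$ is drawn uniformly from $[0,1]$.

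## 5. On the choice of a normalization

By Corollary 4.3, no numerical invariant of normalization sets, such as an angle or a distance to an ellipsoid, can rank sets with nonproportional shadows in a way that is valid for all programs. One might still hope to decide program by program, or to learn from a sample of programs, as is done for other cutting plane parameters in [4]. Neither approach works in general.

**Corollary 5.1.** (i) Fix $C,C'\subset\mathbb R^n$ with nonproportional shadows. No algorithm decides, given a program that $C$ solves, whether $C'$ solves it too.

(ii) No algorithm decides, given a program, whether some $B_q$ solves it.

*Proof.* Let a Turing machine be given. For (i), take $U$ and the corners $a_1,a_2$ from the proof of Theorem 4.2. Enumerate $a_1$ at once, and $a_2$ if the machine halts, and apply Theorem 3.2. For (ii), apply Theorem 4.4 to the set that equals $[0,1]$ if the machine halts and is empty otherwise. In both cases, a decision procedure would solve the halting problem. □

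**Corollary 5.2.** Let $m\ge1$ and $\varepsilon>0$. Consider any rule, possibly randomized, that selects an exponent $\hat q$ from $m$ independent sample programs. There is a finitely supported distribution of programs in $\mathbb R^n$ with the following properties. Some $B_q$ solves every program in its support. The probability, over the sample and a fresh program, that $B_{\hat q}$ solves the fresh program is at most $\varepsilon$.

*Proof.* Take an integer $t>m$. Assign pairwise disjoint rational open intervals in $[0,1]$ to the $t$-element subsets $S$ of $\{1,\dots,t^2\}$. Let program $i$ be given by Theorem 4.4 for the union of the intervals with $i\in S$. An exponent whose reciprocal lies in the interval of $S$ solves exactly the programs in $S$. No exponent solves more than $t$ of these programs.

Draw $S$ uniformly, and sample uniformly from $S$. The fresh program occurs in the sample with probability at most $m/t$. Otherwise, given the sample, it is uniform among at least $t^2-m$ unseen programs. The probability of success is thus at most $m/t+t/(t^2-m)$, which is below $\varepsilon$ for large $t$. The same bound holds for some fixed $S$. □

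## 6. Concluding Remarks

For L&P cuts generated in rounds, we have shown that the normalization of the cut coefficients can determine whether the bound converges to the optimal value at all. Any two normalization sets with nonproportional shadows are incomparable. Among the $\ell_q$ balls, the successful exponents can form any effectively open set. Before the probe triggers termination, the LP solutions are unique and each cut needed to describe the next relaxation is a facet of its disjunctive relaxation. The failures are therefore caused neither by tie-breaking nor by dominated cuts.

These are worst-case results. The programs use continuous variables and large coefficients, and we have not tried to make $p$ and $n$ small. We have not treated pairs of sets with proportional shadows, hyperplane normalizations, or normalizations of the multipliers. There is no conflict with the finite convergence theorems for the specialized scheme of [2,16,12], which does not separate from the full current relaxation. A guarantee that favors one norm over another must rely on a restriction of this kind, on the procedure or on the programs.

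## References

[1] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proceedings of ICALP*, 2019. arXiv:1807.04920.

[2] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming*, 58:295–324, 1993.

[3] E. Balas, S. Ceria, and G. Cornuéjols. Mixed 0-1 programming by lift-and-project in a branch-and-cut framework. *Management Science*, 42:1229–1246, 1996.

[4] M.-F. Balcan, S. Prasad, T. Sandholm, and E. Vitercik. Sample complexity of tree search configuration: cutting planes and beyond. In *Advances in Neural Information Processing Systems 34*, 2021.

[5] P. Bonami. On optimizing over lift-and-project closures. *Mathematical Programming Computation*, 4:151–179, 2012.

[6] E. A. Boyd. On the convergence of Fenchel cutting planes in mixed-integer programming. *SIAM Journal on Optimization*, 5:421–435, 1995.

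[7] F. Cadoux. Computing deep facet-defining disjunctive cuts for mixed-integer programming. *Mathematical Programming*, 122:197–223, 2010.

[8] M. Conforti and L. A. Wolsey. "Facet" separation with one linear program. *Mathematical Programming*, 178:361–380, 2019.

[9] M. Fischetti, A. Lodi, and A. Tramontani. On the separation of disjunctive cuts. *Mathematical Programming*, 128:205–230, 2011.

[10] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[11] J. H. Owen and S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming*, 89:437–448, 2001.

[12] P. A. Rey and C. A. Sagastizábal. Normalizations in Lift-and-Project methods. A view from Convex Analysis. Manuscript.

[13] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[14] S. Sen and H. D. Sherali. On the convergence of cutting plane algorithms for a class of nonconvex mathematical programs. *Mathematical Programming*, 31:42–56, 1985.

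[15] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.

[16] J. Soares. *Disjunctive convex programming.* PhD thesis, Columbia University, 1998.

[17] M. Turner, T. Koch, F. Serrano, and M. Winkler. Adaptive cut selection in mixed-integer linear programming. *Open Journal of Mathematical Optimization*, 4, 2023.
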